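\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Lmat}{\mathbf{L}}
\newcommand{\Amat}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Multiscale Diffusion on Graphs\\ with Relative Accuracy at Every Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entries of a diffused graph signal can be exponentially small in the number of nodes, and a moderate error bound in norm then says nothing about them. We show that on an undirected graph with $n$ nodes and $m$ edges, the diffusion of a nonnegative signal can be computed with small relative error at every node, and at every scale of a prescribed range, in an expected $\tilde O(m\sqrt n)$ real arithmetic operations. The hidden factors are polylogarithmic in $n$, in the inverse error, in the ratio of the extreme scales, and in the largest scale times the largest degree. Under the $k$-cycle hypothesis, the resulting exponent $3/2$ for sparse graphs is optimal, even for one entry at one scale.
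\end{abstract}

\begin{IEEEkeywords}
Heat kernel, Entrywise approximation, Gaussian quadrature, Computational complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{everal} uses of the heat kernel depend on its smallest values. Sinkhorn iterations for optimal transport divide by a diffused signal, node by node~\cite{solomon,huguet}, and distances are recovered from the way heat decays far from its source~\cite{crane}. Such computations need the leading digits of every entry.

Consider a connected undirected graph with $n\ge2$ nodes, $m$ edges and nonnegative weight matrix $\Amat=(a_{vw})$. Let $\Lmat$ be its combinatorial Laplacian and $d$ its largest weighted degree. For a signal $x\ge0$, we look for approximations $y(\tau)$ such that
\begin{equation}\label{E:goal}
|y_v(\tau)-(e^{-\tau\Lmat}x)_v|\le\epsilon\,(e^{-\tau\Lmat}x)_v
\quad\text{for every node $v$ and every }\tau\in[\tau_0,\tau_1].
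\end{equation}

Marcotte \emph{et al.}~\cite{marcotte} control the error of Chebyshev approximations relative to the energy of the output, and share the work among scales. Requirement~\eqref{E:goal} is the nodewise form of their criterion. Polynomials cannot meet it cheaply: with a Dirac signal, a polynomial of degree $K$ returns zero beyond $K$ hops, so up to $n-1$ products by $\Lmat$ are needed. The method of~\cite{osv} runs in nearly linear time for an error in norm. However, entries of order $1/n!$ occur already on a path, and resolving them in norm costs at least another factor $n$. The entrywise algorithms of~\cite{xue,shao} multiply dense matrices. For \emph{linear systems} in principal submatrices of $\Lmat$, entrywise accuracy was recently obtained in almost linear time~\cite{gny,fgy}. For the exponential we know of no subquadratic bound, even on graphs of bounded degree and at one scale.

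We prove two results. First, \eqref{E:goal} can be achieved by a randomized algorithm in $\tilde O(m\sqrt n)$ arithmetic operations, after which any entry at any scale of the range is read in polylogarithmic time (Theorem~\ref{T:main}). The cost depends neither on the smallest weight nor on the dynamic range of $x$. Second, under the $k$-cycle hypothesis of~\cite{ancona}, even a crude approximation of one entry of $e^{-\Lmat}$ on an unweighted graph of degree at most four takes time $n^{3/2-o(1)}$ (Theorem~\ref{T:lower}). Under that hypothesis, the exponential is thus polynomially harder than a linear system when the error is measured entrywise, although both take nearly linear time in norm.

The algorithm represents the history of each node by about $\sqrt n$ Gaussian functions of time per octave of scales. Each of them matters only briefly, and it is propagated at that moment, with a quadrature adapted to its growth rate. Several ingredients are borrowed. Pushing residuals comes from~\cite{acl}. Handling large values first, on clusters defined by the resolvent, comes from~\cite{gny,fgy}, and we build the clusters with the random shifts of~\cite{mpx}. Keeping measures positive while matching their moments is the principle of recombination~\cite{litterer}. The lower bound encodes a node by a delay, as in~\cite{potechin}.

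Section~\ref{S:kernel} collects properties of the heat kernel. Section~\ref{S:core} shows how to diffuse Gaussian sources. Section~\ref{S:multi} derives the multiscale algorithm, and Section~\ref{S:lower} proves the lower bound.

\section{Regularity of the heat kernel}\label{S:kernel}

Inequalities between vectors or matrices are entrywise. We write $p_t(v,w)$ for the entries of $e^{-t\Lmat}$, and $\Lmat_B$ for the principal submatrix of $\Lmat$ on a set $B$. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only. Time counts operations on real numbers, including $\exp$ and $\log$.

\subsection{Dependence on the scale}

A function is \emph{completely monotone} if it is a positive mixture of the functions $e^{-\theta t}$, $\theta\ge0$. Positive mixtures and products of such functions are completely monotone, and so is $1/t$. Representations close to the following one appear in~\cite{micchelli,miclo}.

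\begin{lemma}\label{L:paths}
The function $t^{-n}p_t(v,w)$ is completely monotone. Moreover, if $\gamma$ ranges over the simple paths from $v$ to $w$, with length $|\gamma|$ and product of weights $a(\gamma)$, then
\begin{equation}\label{E:paths}
p_t(v,w)\le\sum_\gamma a(\gamma)\frac{t^{|\gamma|}}{|\gamma|!}\le e^{dt}p_t(v,w).
\end{equation}
\end{lemma}

\begin{proof}
Let $h(t)$ be the diagonal entry of $e^{-t\Lmat_B}$ at $v$. It lies in $[e^{-dt},1]$, and it is completely monotone by the spectral theorem. The rest of column $v$ solves $y'=-\Lmat_{B\setminus v}\,y+h(t)a_{\cdot v}$ with $y(0)=0$. Applying Duhamel's formula repeatedly gives
\[
p_t(v,w)=\sum_\gamma a(\gamma)\,(h_0*\dots*h_{|\gamma|})(t)
=\sum_\gamma a(\gamma)\,t^{|\gamma|}\int\prod_i h_i(t\xi_i)\,\mathrm d\xi .
\]
Here the $h_i$ are such diagonal entries, and the integral is over the standard simplex, of volume $1/|\gamma|!$. Both claims follow, since $|\gamma|<n$.
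\end{proof}

\begin{corollary}\label{C:reg}
Let $u(t)=e^{-t\Lmat}z$ with $z\ge0$, $z\ne0$, and let $\sigma_v=u_v'/u_v$. For $0<t\le t'$ and real $s$,
\begin{gather}
\sigma_v(t)\le n/t,\qquad \sigma_v'(t)\ge-n/t^2,\qquad \Amat u(t)\le(d+n/t)\,u(t),\label{E:slope}\\
u(t')\ge u(t)/n,\label{E:mono}\\
|p_{t+\mathrm is}(v,w)|\le e^{ns^2/(2t^2)}\,p_t(v,w).\label{E:complex}
\end{gather}
\end{corollary}

\begin{proof}
A completely monotone function is nonincreasing and log-convex, and its modulus at $t+\mathrm is$ is at most its value at $t$. With $\Amat u\le u'+du$, this gives \eqref{E:slope} and~\eqref{E:complex}. The constant eigenvector gives $p_{t'-t}(v,v)\ge1/n$, hence~\eqref{E:mono}.
\end{proof}

We will use Duhamel's formula in the following form. If $E(t_0)\le\zeta_0u(t_0)$ and $(\partial_t+\Lmat)E\le\zeta u$ on $[t_0,t]$, then
\begin{equation}\label{E:compare}
E(t)\le\big(\zeta_0+\zeta(t-t_0)\big)\,u(t).
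\end{equation}

\subsection{Dependence on the node}

From here to Lemma~\ref{L:double}, $\ell$ is an integer larger than a suitable absolute constant, such that $n,d\le e^{\ell/10}$.

We rely on the solver of~\cite{st}. Given a symmetric diagonally dominant matrix $\mathbf M\succ0$ of order at most $n$, it returns $\mathbf M^{-1}b$ with relative error $\delta$ in the $\mathbf M$-norm, in expected time $\log^{O(1)}(n)\log(1/\delta)$ per nonzero entry. We apply it to matrices $\Lmat_B+\kappa$ with $\kappa\ge1$, whose condition number is at most $1+2d$.

\begin{lemma}\label{L:clusters}
Let $\kappa\ge1$ and $\mathbf G=\kappa(\Lmat+\kappa)^{-1}$. In expected time $m\ell^{O(1)}$ one can find $\ell$ partitions of the nodes into \emph{clusters}, and give each node one of its clusters as its \emph{home}, so that
\begin{align}
G_{vw}&\ge e^{-5\ell^2}&&\text{if $v$ and $w$ share a cluster},\label{E:diam}\\
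\kappa\big((\Lmat_B+\kappa)^{-1}\one\big)_v&\ge1/2&&\text{if $B$ is the home of $v$}.\label{E:home}
\end{align}
\end{lemma}

\begin{proof}
Run the walk generated by $-\Lmat$ from $v$ and kill it at rate $\kappa$. It dies at $w$ with probability $G_{vw}$ and visits $w$ with probability $G_{vw}/G_{ww}$, where $1/n\le G_{ww}\le1$. The Markov property gives $G_{vi}\ge G_{vw}G_{wi}$. The left side of~\eqref{E:home} is the probability of dying before leaving $B$.

Number the nodes from $1$ to $n$. Draw independent exponential variables $\xi_i$ of mean $\ell$, and draw them again in the event, of probability at most $e^{-\ell}$, that one exceeds $2\ell^2$. At each node $v$, consider the distribution on $\{1,\dots,n\}$ proportional to the scores $G_{vi}e^{\xi_i}$. These scores sum to at least $1$. Hence three solves with $\delta=e^{-O(\ell^2)}$ give the first two moments of all the distributions within $e^{-\ell}$. Label $v$ by $i$ if the computed mean square distance to $i$ is at most $1/5$. Nodes with the same label form a cluster, and unlabelled nodes are singletons. A label $i$ carries at least $3/4$ of the total score, so $G_{vi}\ge\frac34e^{-2\ell^2}$, and \eqref{E:diam} follows.

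Fix $v$. By memorylessness, with probability at least $1/e-e^{-\ell}$ one score at $v$ exceeds all the others by a factor $e^\ell$. At every $w$ with $G_{vw}\ge1/(4n^2)$, the same index then wins by a factor $e^\ell/(16n^4)$, so $w$ and $v$ get the same label. Each node outside the cluster of $v$ is thus visited with probability at most $1/(4n)$, and the left side of~\eqref{E:home} is at least $3/4$. With high probability this happens for every $v$ in one of $\ell$ independent trials. One solve per cluster identifies the homes, and we start again if a node has none.
\end{proof}

\section{Diffusion of Gaussian sources}\label{S:core}

Let $u$ be as in Corollary~\ref{C:reg}, and set
\[
g(t)=e^{-t^2/2},\qquad q=\ell^3,\qquad S=\ell^4\lceil\sqrt n\rceil,\qquad I=[S/2,5S].
\]
For $t,t'\in[S/4,5S]$, the bounds~\eqref{E:slope} give $\sigma_v(t')\le S$, $\sigma_v'(t')\ge-16\ell^{-8}$, and
\begin{equation}\label{E:tangent}
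u_v(t)\ge u_v(t')\exp\big(\sigma_v(t')(t-t')-8\ell^{-8}(t-t')^2\big).
\end{equation}
Taking $t'=S$ and $t=S-\ell$ and using~\eqref{E:mono}, we also get $\sigma_v(S)\ge-1$.

We assume in this section that an approximation $\hat u$ with $|\hat u-u|\le e^{-\ell/2}u$ is available on $[0,2S]$, at cost $\ell^{O(1)}$ per entry. For $k\in[S/2,2S]$, the number $\hat\sigma_v(k)=-(\Lmat\hat u(k))_v/\hat u_v(k)$ is within $3e^{-\ell/2}(S+d)\le1/S$ of $\sigma_v(k)$. Therefore
\begin{equation}\label{E:T}
T_{v,k}(t):=\hat u_v(k)e^{\hat\sigma_v(k)(t-k)}\le Ce^{8\ell^{-8}(t-k)^2}u_v(t),\qquad t\in I.
\end{equation}
Fix $y_0\in[0,1]$. The goal of the section is to compute
\begin{equation}\label{E:U}
U(t)=\int_{S/2}^te^{-(t-s)\Lmat}f(s)\,\mathrm ds,\qquad f_v(t)=T_{v,S}(t)\,g(t-S-y_0).
\end{equation}
From~\eqref{E:T}, and from $f\ge u/C$ on $[S,S+1/S]$, we obtain
\begin{equation}\label{E:Ubounds}
f\le Ce^{-(t-S)^2/4}u\ \text{ and }\ U\le Cu\ \text{ on }I,\qquad U\ge\frac{u}{CS}\ \text{ on }[S+1,5S].
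\end{equation}

A \emph{packet} is a positive multiple of $g(t-c)$ attached to a node, and $c$ is its \emph{center}. A sum of packets is a vector-valued function of $t$. Each $f_v$ is a packet with center at least $S-2$. The ratio of two packets is an exponential in $t$, increasing when the numerator has the larger center.

\subsection{Pushing a group of packets}

Let $k<j$ be integers with $\lambda:=j-k\le6S$. Let $\kappa$ be the power of two in $[4q\lambda,8q\lambda)$, and let $B$ be a cluster given by Lemma~\ref{L:clusters} for $\kappa$. A \emph{group} is a set of packets with centers in $[j,j+1)$, attached to nodes whose home is $B$. We denote its sum by $F$, and put $M=\one^\top F(k)$.

A \emph{push} replaces the group by packets on $B$ called \emph{deposits}, with sum $V$, and by their \emph{children}, with sum $F^+$. The children of a deposit $P$ at $w$ are the packet $(\kappa-\lambda)P$ at $w$ and the packets $a_{ww'}P$ at the neighbors $w'\notin B$. The \emph{defect} of the push is
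\[
r:=(\partial_t+\Lmat)V-F+F^+ .
\]
It vanishes outside $B$, and on $B$ it equals $(\partial_t+\Lmat_B+\kappa-\lambda)V-F$.

\begin{lemma}\label{L:push}
In expected time $\ell^{O(1)}$ per packet of the group and per edge meeting $B$, one can compute at most $q$ deposits per node of $B$, with centers in $[j,j+3]$, such that:
\begin{enumerate}
\item[(i)] $V_w(t)+e^{q/4}|r_w(t)|\le e^{O(\ell)}Me^{\lambda(t-k)-(t-k)^2/4}$ for all $w\in B$ and all real $t$;
\item[(ii)] $\one^\top F^+(k)\le(1-\frac1{17q})M$;
\item[(iii)] every node of $B$ receives a deposit $P$ with $P(k)\ge e^{-q-\ell}M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=t-k$ and write $F=e^{\lambda s}\int g(s-y)\,\mathrm d\alpha(y)$, where $\alpha$ is a vector of positive measures on $[0,1)$ with total mass at most $2M$. The defect would vanish for
\[
V^\circ(t)=\int_0^\infty e^{-y(\Lmat_B+\kappa-\lambda)}F(t-y)\,\mathrm dy=e^{\lambda s}\int g(s-y)\,\mathrm d\nu(y),
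\]
where $\nu\ge0$ is the convolution of $e^{-y(\Lmat_B+\kappa)}1_{y>0}$ with $\alpha$. The vectors of moments of order $i$ satisfy $(\Lmat_B+\kappa)\nu^{(i)}=\alpha^{(i)}+i\nu^{(i-1)}$. For $i\le2q$ their entries are at most $2M\int_0^\infty(1+y)^{2q}e^{-\kappa y}\,\mathrm dy\le M$.

With $2q+1$ solves, compute these moments within $e^{-Cq}M$, and add $e^{-q}M/(i+1)$ to the moment of order $i$. The inverse of the Hilbert matrix of order $2q+1$ has norm $e^{O(q)}$. So for $C$ large, the errors are the moments of a polynomial density on $[0,1]$ bounded by $e^{-q}M/2$. The numbers obtained at a node $w$ are therefore the exact moments of a positive measure: $\nu_w$ plus a density on $[0,1]$ with values in $[\frac12,\frac32]e^{-q}M$.

Form the $q$-point Gauss rule of this measure~\cite{gautschi}. Its abscissas and weights are positive. Its moment of order $2q$ is at most that of the measure, hence at most $2M$. Its error on a function $\phi$ is at most $2M\|\phi^{(2q)}\|_\infty/(2q)!$. Discard the abscissas larger than $3$, whose total weight is at most $2M9^{-q}$. It suffices to compute the other abscissas within $e^{-2q}$ and their weights within $e^{-2q}M$, keeping them nonnegative, which takes time $q^{O(1)}$. An abscissa $y$ with weight $\omega$ gives the deposit $\omega e^{\lambda s}g(s-y)$, of center $j+y$. The largest weight is at least $e^{-q}M/(4q)$, which proves~(iii).

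Since $\|g^{(i)}\|_\infty\le\sqrt{i!}$, the entries of $V-V^\circ$ and of its derivative are at most $e^{-q+O(\ell)}Me^{\lambda s}$ in modulus. The same bound follows for $r$. On the other hand, $V$ and $F$ involve only shifts $y\in[0,3]$, so $V$ and $|r|$ are at most $e^{O(\ell)}Me^{\lambda s-s^2/3}$. The geometric mean of the two bounds on $|r|$, with exponents $1/4$ and $3/4$, gives~(i).

Finally, $F(k-y)\le e^{-\lambda y}F(k)$ for $y\ge0$, so $V^\circ(k)\le(\Lmat_B+\kappa)^{-1}F(k)$. The row vector $\one^\top(\Lmat_B+\kappa-\lambda)$ is nonnegative, and \eqref{E:home} yields
\[
\one^\top F^+(k)=\one^\top(\Lmat_B+\kappa-\lambda)V(k)\le M-\frac{\lambda}{2\kappa}M+e^{-q+O(\ell)}M .
\]
This proves (ii), as $\kappa<8q\lambda$.
\end{proof}

\subsection{Order of the pushes}

The algorithm runs in \emph{stages} $k=S-\ell^2,\dots,4S$. It maintains the sum $\hat U$ of all deposits, initially zero, and a set of \emph{pending} packets, initially the $f_v$. The $f_v$ are dated $S$, and every other packet is dated by the stage that creates it. At stage $k$, a packet is \emph{recent} if its date is at least $k-\ell^2$.

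The \emph{witnesses} at a node $v$ are its recent deposits and, when $k\le S+1$, the two packets $T_{v,i}(t)g(t-i)$ with $i\in\{k-1,k\}$. A packet $P$ is \emph{covered} if some witness $W$ at its node satisfies $P\le e^{-\ell^2}W$ at both $k-1$ and $k$, and hence on $[k-1,k]$.

Stage $k$ puts in a queue the recent pending packets with center at least $k+1$. It then repeats the following \emph{round} until the queue is empty.
\begin{enumerate}
\item Let $\Theta$ be the sum of the values $P(k)$ over the queue. \emph{Select} the packets with $P(k)\ge e^{-2\ell}\Theta$ and remove them from the queue.
\item Set aside the selected packets that are covered. They remain pending.
\item Split the other selected packets into groups, by the integer part of the center and by home cluster, and push each group. Its packets cease to be pending, its deposits are added to $\hat U$, and its children become pending and join the queue.
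\end{enumerate}
The clusters are computed once for each value of $\kappa$. Between rounds, we have
\begin{equation}\label{E:balance}
(\partial_t+\Lmat)(U-\hat U)=(\text{sum of the pending packets})-(\text{sum of the defects}).
\end{equation}

\subsection{Bounds on the error and on the cost}

Call a moment between rounds \emph{regular} if at most $e^\ell$ packets have been created and every past push, made at some stage $k'$, satisfies
\begin{equation}\label{E:regular}
|r|\le e^{-\ell^2}u\quad\text{and}\quad V\le e^{\ell^3-(t-k')^2/8}\,u\qquad\text{on }I.
\end{equation}
We will show that all moments are regular. Put $\zeta=e^{-2\ell^2/3}$.

\begin{lemma}\label{L:error}
At a regular moment of stage $k$, every packet at a node $v$ is at most $e^{O(\ell)}u_v$ on $I$, and
\begin{equation}\label{E:error}
\hat U-U\le5S\zeta u\ \text{ on }I,\qquad U-\hat U\le k\zeta u+\Theta\one\ \text{ on }[k-1,k].
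\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{E:regular}, $\hat U(S/2)\le\zeta u(S/2)$. Pending packets are nonnegative, so \eqref{E:balance} and~\eqref{E:compare} give the first inequality. Every deposit is therefore at most $Cu$. By~\eqref{E:slope}, the ratio of a child to $u$ is at most $e^{O(\ell)}$ times the ratio of its deposit to $u$. The remaining packets are bounded by~\eqref{E:T}.

We claim that a pending packet $P$ at $v$ which is not in the queue is at most $e^{-\ell^2+O(\ell)}u_v$ on $[k-1,k]$. This is clear if it was set aside during stage $k$. If it is not recent, the claim follows from \eqref{E:regular} or~\eqref{E:Ubounds}. Otherwise its center lies in $[j,j+1)$ for some $j\le k$. Then it was in the queue during stage $j-1$ and was set aside, so $\sup P\le e^2P(j-1)\le e^{-\ell^2+O(\ell)}u_v(j-1)$. The claim follows from~\eqref{E:mono}.

These packets and the defects thus contribute at most $\zeta u$ to~\eqref{E:balance} on $[k-1,k]$. Packets in the queue increase on that interval, so they contribute at most $\Theta$ to each entry in Duhamel's formula. It remains to check that $U-\hat U\le(k-1)\zeta u$ at time $k-1$. For the first stage this follows from~\eqref{E:Ubounds}. For the others it follows by induction, because the previous stage ended with $\Theta=0$ and $\hat U$ only increases.
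\end{proof}

A push at stage $k$ is accurate only near $t=k$. The next lemma is the central step: it shows that away from $t=k$, the pushed packet is negligible against $u$.

\begin{lemma}\label{L:time}
At a regular moment of stage $k$, let $P$ be a selected packet that is not covered, with node $v$ and center $c$. Put $\lambda=\lfloor c\rfloor-k$. Then $c\le6S$, and there is $t^*=k+O(\ell)$ such that, for all $t\in I$ and all $w$ in the home of $v$,
\begin{align}
u_w(t)&\ge u_v(t^*)\,e^{\lambda(t-t^*)-(t-k)^2/8-O(\ell^2)}\label{E:star}\\
&\ge P(k)\,e^{\lambda(t-k)-(t-k)^2/8-O(\ell^2)}.\label{E:star2}
\end{align}
\end{lemma}

\begin{proof}
For any packet $W$ at $v$, the second derivative of $\log(W/u_v)$ is at most $-1/2$ on $I$. Its maximizer on $I$, which we call the \emph{peak} of $W$, is a nondecreasing function of the center. Its maximum is $O(\ell)$ at most, by Lemma~\ref{L:error}. Hence
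\begin{equation}\label{E:touch}
W(s)\ge e^{-O(\ell^2)}u_v(s)\quad\Longrightarrow\quad\text{the peak of $W$ is }s+O(\ell).
\end{equation}
Let $t^*$ be the peak of $P$. We first show that $t^*\le k+O(\ell)$.

Either $\Theta\ge e^{-O(\ell)}u_v(k)$, or some witness satisfies $W(k)\ge e^{-O(\ell)}u_v(k)$. For $k\le S+1$ such a witness is provided. For larger $k$ the alternative follows from \eqref{E:Ubounds} and~\eqref{E:error}, because there are at most $e^\ell$ deposits and those that are not recent are too small by~\eqref{E:regular}. In the first case \eqref{E:touch} applies to $P$, since $P$ is selected. In the second case, compare centers. If $c$ is at most the center of $W$, then $t^*$ is at most the peak of $W$, which is $k+O(\ell)$. Otherwise $P/W$ increases. As $P$ is not covered, $P(k)>e^{-\ell^2}W(k)$, and \eqref{E:touch} applies to $P$.

In the same way some witness satisfies $W(k-1)\ge e^{-O(\ell)}u_v(k-1)$; for $k>S+1$ we use~\eqref{E:error} at the end of the previous stage, where $\Theta=0$. If $c$ is at least the center of $W$, then $t^*$ is at least its peak. Otherwise $P/W$ decreases, so $P(k-1)>e^{-\ell^2}W(k-1)$. In both cases \eqref{E:touch} gives $t^*\ge k-O(\ell)$.

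Thus $t^*$ is interior to $I$, and $\sigma_v(t^*)=c-t^*=\lambda+O(\ell)$. In particular $c\le6S$. By~\eqref{E:tangent},
\[
u_v(t)\ge u_v(t^*)\,e^{\lambda(t-t^*)-(t-k)^2/16-O(\ell^2)},\qquad t\in[S/4,5S].
\]
By~\eqref{E:mono}, $G_{vw}=\int_0^\infty\kappa e^{-\kappa s}p_s(v,w)\,\mathrm ds\le n\,p_{1/\lambda}(v,w)+e^{-4q}$. With~\eqref{E:diam}, this gives $u_w(t)\ge e^{-O(\ell^2)}u_v(t-1/\lambda)$, and \eqref{E:star} follows since $\lambda\ge1$. Finally,
\[
P(k)=P(t^*)e^{\lambda(k-t^*)+O(\ell^2)}\le u_v(t^*)e^{\lambda(k-t^*)+O(\ell^2)},
\]
which gives~\eqref{E:star2}.
\end{proof}

\begin{corollary}\label{C:core}
The algorithm runs in expected time $mS\ell^{O(1)}$. Its output $\hat U$ is a sum of at most $mS\ell^{O(1)}\le e^\ell$ packets with centers in $[0,7S]$, and $|\hat U-U|\le e^{-\ell^2/2}u$ on $[2S,4S]$.
\end{corollary}

\begin{proof}
Consider a round that starts at a regular moment. In each group, the largest packet satisfies $P(k)\ge e^{-\ell}M$. Lemma~\ref{L:push}(i) and~\eqref{E:star2} then give~\eqref{E:regular} for the new pushes. We now count the pushes made so far, these included, for a given cluster $B$ and a given integer $j\le6S$.

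Suppose that two of them occur at stages $k$ and $k'$. Pick a packet in each, with nodes $v,v'$ and peaks $t^*,t'^*$. Apply~\eqref{E:star} for the first at $(v',t'^*)$ and for the second at $(v,t^*)$, and multiply. The two values of $\lambda$ differ by $k'-k$, so
\[
0\ge(k'-k)(t'^*-t^*)-\frac{(t'^*-k)^2+(t^*-k')^2}{8}-O(\ell^2)
\ge\tfrac34(k'-k)^2-O(\ell|k'-k|+\ell^2).
\]
Hence the pair $(B,j)$ is pushed during $O(\ell)$ stages only.

Within a stage, the packets left unselected by a round have total value at most $e^{-\ell}\Theta$. By Lemma~\ref{L:push}(ii), each round multiplies $\Theta$ by at most $1-1/(20q)$. So $O(q^2)$ rounds after the first push of $(B,j)$ in the stage, $\Theta$ has been divided by $e^{2q}$. From then on the deposits of Lemma~\ref{L:push}(iii) cover every selected packet on $B$ with center in $[j,j+1)$. In all, $(B,j)$ is pushed $O(\ell q^2)$ times.

There are $O(\ell)$ values of $\kappa$, with $\ell$ partitions for each, so every edge meets $O(\ell^2)$ clusters. The number of packets created is therefore $mS\ell^{O(1)}\le e^\ell$, and the next moment is regular. By induction all moments are regular. Each round removes a packet from the queue, so the algorithm terminates. The error bound follows from~\eqref{E:error}, since $\hat U$ only increases.

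Each packet is examined during $O(\ell^2)$ stages. The queue is a heap. At each node, the maximal pairs $(W(k-1),W(k))$ among the witnesses are kept in a balanced search tree, so a covering test costs $O(\ell)$. The running time follows from Lemmas \ref{L:clusters} and~\ref{L:push}.
\end{proof}

\section{Multiscale diffusion}\label{S:multi}

\subsection{Evaluation at an arbitrary scale}

\begin{lemma}\label{L:query}
A sum of $K\le e^\ell$ packets at one node, with centers in $[0,7S]$, can be preprocessed in time $(K+S)\ell^{O(1)}$ so that its value at any $t\in[2S,4S]$ is obtained with relative error $e^{-\ell^2}$ in time $\ell^{O(1)}$.
\end{lemma}

\begin{proof}
After division by $g(t)$, the sum is $H(t)=\sum_ie^{b_i+c_it}$. Compute the convex envelope $E(t)=\max_i(b_i+c_it)$ and, by binary search, the interval $J_i$ on which the $i$-th line is within $2\ell^2$ of $E$. Bisect $[2S,4S]$ recursively, splitting an interval $J$ when $E'$ increases by more than $1/|J|$ on the concentric interval $3J$ of triple length. The total increase of $E'$ is at most $7S$. So the depth is $O(\ell)$, and $O(\min(S/\rho,S\rho))=O(S)$ intervals of each length $\rho$ are split.

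Let $J$ be a final interval and $b$ a slope of $E$ on $J$. On the vertical strip over $3J$, the modulus of $e^{-bt}H(t)$ is at most $e^{O(\ell)}$ times its minimum on $J$. Interpolating this function at $O(\ell^2)$ Chebyshev points thus gives the required accuracy. To evaluate it at these points, only the terms with $J_i\cap J\ne\emptyset$ are needed. At distance at least $\rho$ from the ends of $J_i$, convexity gives $|E'-c_i|\le2\ell^2/\rho$ inside $J_i$. Hence $J_i$ meets $O(\ell^2)$ split intervals of length $\rho$, and $O(\ell^3)$ final intervals in all.
\end{proof}

\subsection{Doubling the range of scales}

A signed combination of the sources~\eqref{E:U} acts as an impulse at time $S$. This recovers $u$ itself, without amplifying the error already made.

\begin{lemma}\label{L:double}
Suppose that $u$ is available on $[0,2S]$ with entrywise relative error $\eta\le e^{-\ell/2}$, at cost $\ell^{O(1)}$ per entry. In expected time $m\sqrt n\,\ell^{O(1)}$ it can be made available on $[2S,4S]$ with relative error $\eta+e^{-\ell}$, again at cost $\ell^{O(1)}$ per entry.
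\end{lemma}

\begin{proof}
Let $\mathcal L_0,\dots,\mathcal L_\ell$ be the Lagrange polynomials of the points $i/\ell$, and let $Z$ be a standard normal variable. Set
\[
\beta_i=\frac{\mathbb E\,\mathcal L_i(\mathrm iZ)}{\sqrt{2\pi}}\in\mathbb R,\qquad \chi(s)=\sum_{i=0}^\ell\beta_i\,g(s-i/\ell).
\]
On polynomials, averaging over the shifts by $\mathrm iZ$ inverts averaging over the shifts by $Z$. Hence $\int\chi Q=Q(0)$ for every polynomial $Q$ of degree at most $\ell$. From $|\mathcal L_i(\mathrm iZ)|\le(2e)^\ell(1+|Z|)^\ell$ we get $\sum_i|\beta_i|\le(C\ell)^{\ell/2}$.

Let $U^{(i)}$ be the function~\eqref{E:U} for $y_0=i/\ell$. For a node $w$ and $t\in[2S,4S]$,
\[
\sum_i\beta_iU^{(i)}_w(t)=\int_{-S/2}^{t-S}\chi(s)\phi(s)\,\mathrm ds,\qquad
\phi(s):=\sum_vT_{v,S}(S+s)\,p_{t-S-s}(w,v).
\]
By~\eqref{E:T} and the semigroup property, $\phi(s)\le Ce^{8\ell^{-8}s^2}u_w(t)$ on the range of integration. By~\eqref{E:complex}, it follows that $|\phi|\le Cu_w(t)$ on the complex disc $|s|\le\ell^4/2$.

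Let $Q$ be the Taylor polynomial of $\phi$ of degree $\ell$. For $|s|\le\ell^4/4$, Cauchy's estimates give $|\phi-Q|\le Cu_w(t)(2|s|/\ell^4)^{\ell+1}$. The integral of this bound against $|\chi|$ is at most $(C/\ell^3)^{\ell+1}u_w(t)$. For $|s|>\ell^4/4$ we have $|Q(s)|\le C|s|^\ell u_w(t)$ and $|\chi(s)|\le e^{-s^2/3}$, so $\chi Q$ and $\chi\phi$ contribute less than $e^{-\ell^2}u_w(t)$ there. Therefore
\[
\Big|\sum_i\beta_iU^{(i)}_w(t)-\phi(0)\Big|\le e^{-2\ell}u_w(t).
\]
Moreover $\phi(0)=(e^{-(t-S)\Lmat}\hat u(S))_w$ is within $\eta u_w(t)$ of $u_w(t)$, because the heat kernel is nonnegative. Computing each $U^{(i)}$ by Corollary~\ref{C:core} and Lemma~\ref{L:query} adds a relative error of at most $C(C\ell)^{\ell/2}e^{-\ell^2/2}\le e^{-2\ell}$.
\end{proof}

\begin{theorem}\label{T:main}
Consider a connected undirected graph with $n$ nodes, $m$ edges, positive edge weights and largest weighted degree $d$. Let $x\ge0$, $0<\tau_0\le\tau_1$, $0<\epsilon<1$, and
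\[
\Lambda=\log\frac{2n(1+d\tau_1)\tau_1}{\epsilon\,\tau_0}.
\]
In an expected $m\sqrt n\,\Lambda^{O(1)}$ real operations, a randomized algorithm builds a function $y$ satisfying~\eqref{E:goal}. Each value $y_v(\tau)$ is then obtained in $\Lambda^{O(1)}$ operations.
\end{theorem}

\begin{proof}
Assume $x\ne0$. We first replace $x$ by a signal that is easy to diffuse at very small scales. Let $\delta=\epsilon/(4d+4n/\tau_0)$. Let $z_v$ be the maximum of $x_w\delta^{|\gamma|}a(\gamma)$ over all nodes $w$ and all paths $\gamma$ from $w$ to $v$. Since $\delta a_{vw}<1$, Dijkstra's algorithm computes $z$. We have
\[
x\le z\le x+\delta\Amat z,\qquad \Amat z\le(n/\delta)z .
\]
Put $u(t)=e^{-t\Lmat}z$. By~\eqref{E:slope} and symmetry, $e^{-t\Lmat}\Amat\le(d+n/t)e^{-t\Lmat}$. Hence
\[
(1-\epsilon/4)\,u(\tau)\le e^{-\tau\Lmat}x\le u(\tau)\qquad\text{for }\tau\ge\tau_0,
\]
and it suffices to compute $u$ with relative error $\epsilon/4$.

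Take $\ell=\lceil10\Lambda+C\rceil$. Since $e^{-dt}z\le u(t)\le e^{nt/\delta}z$, the constant $z$ approximates $u$ with relative error $e^{-\ell}$ on $[0,t_0]$, where $t_0=e^{-\ell}\delta/(2n)$. Suppose that $u$ is available on $[0,t]$ with $t<\tau_1$. Multiplying $\Lmat$ by $t/(2S)$ turns this interval into $[0,2S]$ and makes the largest degree at most $d\tau_1\le e^{\ell/10}$. Lemma~\ref{L:double} then extends the approximation to $[0,2t]$. We reach $\tau_1$ after $O(\ell)$ doublings, with total relative error $O(\ell e^{-\ell})\le e^{-\ell/2}\le\epsilon/4$.
\end{proof}

In particular, the full diffused signal at $J$ arbitrary scales of the range costs $(m\sqrt n+nJ)\Lambda^{O(1)}$ operations.

\section{Tightness of the bound}\label{S:lower}

The \emph{$k$-cycle hypothesis}~\cite{ancona} states that for every $\delta>0$ there is a $k$ such that no randomized algorithm detects cycles of length $k$, in directed graphs with $M$ arcs, in time $O(M^{2-\delta})$. We assume it in the machine model of the algorithm under consideration. Very small outputs may be returned through their logarithms.

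\begin{theorem}\label{T:lower}
Under the $k$-cycle hypothesis, there are no constants $\delta,c>0$ such that a randomized algorithm approximates a given entry of $e^{-\Lmat}$ within a factor $n^c$, with probability $2/3$ and in time $O(n^{3/2-\delta})$, on all unweighted undirected graphs of degree at most four.
\end{theorem}

\begin{proof}
We may assume $\delta<1/2$. Fix $k$, and take a directed graph with $M$ arcs and no isolated node, where $M$ is large. Constants in this proof may depend on $k$.

\emph{The core.} Color the nodes at random modulo $k$, and keep the arcs that increase the color by one~\cite{ayz}. A given $k$-cycle survives with constant probability. Split each node $v$ of color $0$ into a source $v$ and a sink $v'$. Replace the arcs entering a node, and those leaving it, by binary trees of depth $\lceil\log_2M\rceil$ whose leaves carry these arcs. This gives a layered graph, the core, with $O(M\log M)$ nodes, depth $D=O(\log M)$, and in- and out-degrees at most two. We must decide whether it has a directed path from some $v$ to its own copy $v'$.

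Choose powers of two $s$ and $\rho$ within a factor two of $\sqrt M$ and $\log^2M$, and set
\[
\Delta=\rho^3s,\qquad N=\rho^7s^2,\qquad \nu=\log_2N\le\rho .
\]
We test a batch of sources $v_0,\dots,v_{s-1}$ with one entry of a heat kernel. The last batch is padded with dummy nodes.

\emph{The delays.} Take a binary tree with leaves $0,\dots,s-1$, branching first on the most significant digit. Replace each branch that decides the digit of weight $2^h$ by a chain. For the digit $0$, the chain has $\rho\nu2^h\Delta$ single edges. For the digit $1$, it has $\rho\nu2^h\Delta$ double edges followed by $2^h\Delta$ single edges. There are then $N^{\rho i\Delta}$ simple paths from the root to leaf $i$, all of length $\rho\nu(s-1)\Delta+i\Delta$.

Forget the orientation of the core and attach two such trees. Identify leaf $i$ of the first with $v_i$, and leaf $s-1-j$ of the second with $v_j'$. Let $b$ be the root of the second tree. Join a new node $a$ to the root of the first by a chain of length
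\[
N/\rho-(2\rho\nu+1)(s-1)\Delta-D>0 .
\]
Finally subdivide every edge into $\rho$ edges. The result is a simple graph of degree at most four, with $n=M\log^{O(1)}M$ nodes.

\emph{The entry.} By~\eqref{E:paths}, $p_1(a,b)$ is within a factor $e^4$ of $Y=\sum_\gamma1/|\gamma|!$, summed over the simple paths from $a$ to $b$. Such a path descends the first tree to the first leaf $v_i$ that it visits. It then follows a middle part to the last leaf $v_j'$ of the second tree that it visits, and climbs to $b$. Before subdivision the middle part has $D+r$ edges with $r\ge0$, and $r=0$ exactly when it is a directed path of the core. The whole path has length $N+\rho\Delta(i-j)+\rho r$.

Put $Y_0=N^{\rho\Delta(s-1)}/N!$ and $\psi(l)=N!\,N^l/(N+l)!$. The paths with a given middle part contribute at most
\[
Y_0\,N^{-\rho r}\,\psi\big(\rho\Delta(i-j)+\rho r\big)
\]
to $Y$, with equality if $r=0$. We have $\psi\le\psi(0)=1$, and $\psi(l)\le e^{-l^2/(4N)}$ for $2\le|l|\le N$.

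If the core has a directed path from some $v_i$ to $v_i'$, then $Y\ge Y_0$. Otherwise every middle part with $r=0$ has $i\ne j$. There are at most $s4^{D+r}$ middle parts for each $r$, and $(\rho\Delta)^2/N=\rho$. Hence
\[
Y\le Y_0\,s4^D\Big(e^{-\rho/4}+\sum_{r\ge1}(4N^{-\rho})^r\Big)=Y_0\,M^{-\Omega(\log M)} .
\]
An approximation within a factor $n^c$ separates the two cases. There are $O(\sqrt M)$ batches, and $O(\log M)$ repetitions make each test reliable. We would thus detect $k$-cycles in time $M^{2-\delta}\log^{O(1)}M$ for every $k$, contrary to the hypothesis.
\end{proof}

\section{Conclusion}

On an undirected graph, the diffusion of a nonnegative signal can be computed with relative accuracy at every node in $\tilde O(m\sqrt n)$ operations, simultaneously over a whole range of scales. Under the $k$-cycle hypothesis the exponent is optimal on sparse graphs, where one crude entry at one scale is then essentially as hard as all entries at all scales.

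The upper bound counts real operations. We have not analyzed rounding errors, optimized the large logarithmic factors, or implemented the method. The lower bound is conditional and concerns sparse graphs only.

\end{document}
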